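\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dis}{dis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Communication Independent of the Objective\\
in Projection-Free Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
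\maketitle

\begin{abstract}
No constant of the objective appears in the communication bound of Distributed
Conditional Gradient Sliding (Li, Qu and Xu, 2018). That bound controls the total
cost of the agents' local copies. It does not control their disagreement, which can
persist arbitrarily long. We ask whether both can be controlled in a number of
rounds independent of the objective, and show that they can, at the optimal rate.
For arbitrary closed convex local objectives, our deterministic algorithm returns a
feasible point and local copies within root mean square distance $\delta$ of it,
whose total cost is at most the optimal value. On a feasible set of diameter $D$ it
uses $\bigO(D/\delta)$ sweeps of the network and $\tilde\bigO(D^2/\delta^2)$ linear
oracle calls. No Lipschitz constant, smoothness constant, range of values or
multiplier norm enters, even through a logarithm. The best such bound that we can
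extract from earlier methods is $\bigO(D^2/\delta^2)$ sweeps. The acceleration uses
no momentum. It comes from choosing among primal and dual trust-region steps by
comparing their objective values.
\end{abstract}

\section{Introduction}
In distributed optimization, $m$ agents on a network minimize $f=\sum_i f_i$ over a
convex set $X$, and only agent $i$ knows $f_i$. Projection-free methods access $X$
through a linear oracle (LO), which is often much cheaper than a projection. Their
two main costs are the number of communication rounds and the number of LO calls.

The decentralized Frank-Wolfe method of \citet{wai} communicates at every LO call.
\citet{lqx} separate the two costs with Distributed Conditional Gradient Sliding
(DCGS), which runs Frank-Wolfe inside a primal-dual method. Agent $i$ keeps a copy
$x_i$ of the variable. With the dual variable started at zero, their bound after $N$
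iterations reads
\begin{equation}\label{eq:dcgs}
 \sum_{i=1}^m f_i(\bar x_i^N)-f^*=\bigO\Big(\frac{\norm{L}\,\norm{\x^0-\x^*}^2}{N}\Big),
\end{equation}
where $L$ is the graph Laplacian and $f^*$ is the optimal value. They point out that
the resulting communication complexity does not depend on the objective.

But \eqref{eq:dcgs} does not say that the copies agree. Take two adjacent agents,
$X=[-1,1]$, $f_1(x)=-Mx$ and $f_2(x)=Mx$. With the step sizes of DCGS, the dual and
proximal terms of the $k$-th subproblem have total slope at most $6k+8$. Even with
exact subproblem solutions, the copies therefore sit at $1$ and $-1$ for all
$1\le k<(M-8)/6$. This suggests the following question.
\begin{quote}\em
Can the agents reach optimal total cost and approximate agreement in a number of
rounds that is the same for all convex objectives? If so, how many rounds does it
take?
\end{quote}
The question leaves no room for an additive error in the cost. Multiplying the
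objectives by a large constant would make any fixed error as small as we like. We
therefore ask for total cost at most $f^*$.

\textbf{Related Work.}
DCGS builds on the decentralized primal-dual method of \citet{llz}, whose bound on
the disagreement contains the norm of an optimal multiplier. Optimal methods for
non-smooth problems depend on a Lipschitz constant \citep{scaman}. Adaptive
decentralized methods such as \citet{cks} need not be given the constants of the
objective, which is different from having a complexity free of them.

A point with cost at most $f^*$ and a small constraint violation is called
super-optimal. Level-set methods compute such points \citep{lnn,hjn,aravkin}. Their
outer iteration bounds are logarithmic in a quantity that depends on the objective
and is unbounded over convex functions \citep[Theorems 2.2 and 2.4 of the arXiv
version]{aravkin}. Bisection methods for simple bilevel problems \citep{wsj,zcxz} and
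ball acceleration \citep{carmon} also pay a logarithm of the objective's range
divided by the accuracy.

Bounds with no dependence on the objective are known at the unaccelerated rate. Let
$R$ bound the distance from the starting point to a solution $x^*$. The function
$z\mapsto\sum_i\min_{\norm{x-z}\le\delta}f_i(x)$ is at most $f^*$ on the ball of
radius $\delta$ around $x^*$. The normalized subgradient method
\citep[Section 3.2]{nesterov} thus finds a point where it is at most $f^*$ in
$\bigO(R^2/\delta^2)$ steps, each a sweep of the network. The ball-proximal method
has a similar quadratic bound \citep{glrr}, which is tight for that method
\citep{rl}. We know of no earlier objective-independent bound of order
$o(R^2/\delta^2)$ for our problem.

\textbf{Contributions.} We answer the question as follows.
\begin{itemize}
\item We give an algorithm, Ordinal Conditional Gradient Sliding (OCGS), that reaches
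total cost at most $f^*$ and root mean square disagreement $\delta$ in
$\bigO(R/\delta)$ sweeps. The objectives are arbitrary closed convex functions, and
Lagrange multipliers need not exist. With a further factor $\sqrt{\log m}$, every
agent is within $\delta$ of a common feasible point.
\item The LO complexity is also independent of the objective. It is
$\tilde\bigO(D^2/\delta^2)$ on a general set of diameter $D$, and
$\tilde\bigO((D/W)^2R/\delta)$ on a polytope of pyramidal width $W$. Here
$\tilde\bigO$ hides only logarithms of $m$ and $D/\delta$.
\item Standard hard instances show that the rates $R/\delta$ and $D^2/\delta^2$ cannot
be improved in the usual span models, even for quadratic objectives with known
optimal value.
\end{itemize}
We count communication and LO calls. The work of an agent on its own function is not
counted, and it does depend on that function.

\section{Problem formulation}
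The agents are the vertices of a connected undirected graph with $m\ge2$ vertices and
diameter $\Delta$. In one round each agent can send a message to each neighbor. We
work with exact real arithmetic. The problem is
\begin{equation}\label{eq:problem}
 f^*=\min_{x\in X}f(x),\qquad f(x)=\sum_{i=1}^m f_i(x).
\end{equation}
The set $X\subset\R^d$ is compact and convex, with Euclidean diameter $D$. Given $g$,
the LO returns a minimizer of $\inner{g}{\cdot}$ over $X$. Each
$f_i:\R^d\to\R\cup\{+\infty\}$ is closed and convex, and $f$ is finite somewhere on
$X$. Fix a minimizer $x^*$. The agents know a point $z^0\in X$ and a number
$R\in(0,D]$ with $\norm{z^0-x^*}\le R$. One can always take $R=D$.

We add a copy $x_0$ that is responsible for the constraint, and write
$\x=(x_0,x_1,\dots,x_m)$. For $p\in[2,\infty)$ let
\[
 F(\x)=\sum_{i=1}^m f_i(x_i),\qquad
 \dis_p(\x)=\Big(\frac1m\sum_{i=1}^m\norm{x_i-x_0}^p\Big)^{1/p},
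\]
and let $\dis_\infty(\x)=\max_i\norm{x_i-x_0}$. We call $\x$ a
\emph{$(\delta,p)$-solution} if
\begin{equation}\label{eq:solution}
 x_0\in X,\qquad F(\x)\le f^*,\qquad \dis_p(\x)\le\delta .
\end{equation}
This is a backward error guarantee: the feasible point $x_0$ has cost at most $f^*$
after a small translation of each $f_i$. It implies the usual kind of guarantee. If
$g_i\in\partial f_i(x_0)$, then convexity and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:forward}
 f(x_0)-f^*\le\sum_{i=1}^m\inner{g_i}{x_0-x_i}
 \le\delta\Big(m\sum_{i=1}^m\norm{g_i}^2\Big)^{1/2}.
\end{equation}

Agent $i$ uses its function through proximal problems that do not involve $X$. Given
a center $c_i$, its \emph{proximal path} is
\begin{equation}\label{eq:path}
 x_i(\gamma)=\argmin_{x\in\R^d}\ \gamma f_i(x)+\frac1p\norm{x-c_i}^p,
 \qquad 0<\gamma<\infty .
\end{equation}
We let $x_i(0)$ be the point nearest to $c_i$ in the closure of $\dom f_i$. We let
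$x_i(\infty)$ be the minimizer of $f_i$ nearest to $c_i$, if $f_i$ has a minimizer.
Changing $p$ only reparametrizes the path. We first assume that agents compute along
their paths exactly, and relax this in Corollary~\ref{cor:inexact}.

Finally, put $\pi_0=1/2$ and $\pi_i=1/(2m)$ for $i\ge1$. For $\w=(w_0,\dots,w_m)$
define
\[
 \norm{\w}_\pi=\Big(\sum_{i=0}^m\pi_i\norm{w_i}^p\Big)^{1/p},\qquad
 J(\w)=\sum_{i=0}^m\pi_i\Big(\frac{\norm{w_i}}{\norm{\w}_\pi}\Big)^{p-2}w_i,
\]
with $J(\mathbf 0)=0$. For $p=2$, which already contains all the ideas, $J(\w)$ is a
weighted average. We write $\one u=(u,\dots,u)$.

\section{Algorithm}
OCGS has two layers. The lower layer is a single primal-dual step, which we call a
\emph{trial} (Algorithm~\ref{alg:trial}). Its inputs are a guess $z$ for $x^*$ and an
accumulated disagreement $\w$. It resembles a step of DCGS, except that the step size
$\gamma$ is chosen to make $\norm{\w}_\pi^2$ grow by a prescribed amount. It has
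positive parameters $\kappa,\rho,\theta$. One agent, the root, also handles the
index $0$.

\begin{algorithm}[ht]
\caption{$\mathrm{Trial}(z,\w)$}\label{alg:trial}
\begin{algorithmic}[1]
\STATE Set $c_i=z-w_i+J(\w)/\kappa$ for $i=0,\dots,m$.
\STATE Set $B_-=(\norm{\w}_\pi^2+3\theta)^{p/2}$,
 $B_+=(\norm{\w}_\pi^2+4\theta)^{p/2}$, $h=\frac{B_+-B_-}{m+1}$,
 $K=\lceil B_-/h\rceil$.
\STATE\label{line:cg} Run Frank-Wolfe on $\frac12\norm{\cdot-c_0}^2$ from $z^0$ until
 it finds $x_0\in X$ with $\max_{u\in X}\inner{x_0-c_0}{x_0-u}\le\theta/2$. Put
 $x_0(\cdot)\equiv x_0$.
\STATE For $0\le i\le m$ and $1\le k\le K$ compute the threshold\\
 \quad$\gamma_{i,k}=\min\{\gamma'\in[0,\infty):\pi_i\norm{x_i(\gamma')-c_i}^p\ge kh\}$,
 with $\min\emptyset=\infty$.
\STATE Let $\gamma$ be the $K$-th smallest threshold, counted with multiplicity.
\STATE Set $x_i=x_i(\gamma)$ for all $i$, and $\vv=\x-\cc$.
\STATE Set $t=+\infty$ if $\gamma=0$, $t=-\infty$ if $\gamma=\infty$, and $t=F(\x)$
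 otherwise.
\STATE Set $z^+=z+\rho J(\vv)/\norm{J(\vv)}$, or $z^+=z$ if $J(\vv)=0$.
\STATE Set $\w^+=\vv$ if $\gamma>0$, and $\w^+=\w$ otherwise.
\RETURN the \emph{level} $t$, the \emph{point} $\x$, and the outputs $z^+$, $\w^+$.
\end{algorithmic}
\end{algorithm}

The upper layer (Algorithm~\ref{alg:ocgs}) decides which earlier outputs to feed into
the next trials. A \emph{primal record} $P$ is a sequence of trials in which the first
has input $z=z^0$, and each later one has as its $z$ the output $z^+$ of its
predecessor. A \emph{dual record} $Q$ is defined in the same way for $\w$, starting
from $\w=\mathbf 0$. Let
\[
 \alpha(P)=\text{the smallest level in }P,\qquad
 \beta(Q)=\text{the largest level in }Q,
\]
with $\alpha(\emptyset)=+\infty$ and $\beta(\emptyset)=-\infty$. A trial \emph{on}
$(P,Q)$ takes the last $z^+$ of $P$ and the last $\w^+$ of $Q$ as inputs, or the
initial values if a record is empty. Appending this trial gives new records $P^+$ and
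$Q^+$. Old records are kept.

The pair $(P,Q)$ \emph{covers} the lattice point $(a,b)$ if $P$ has length $a$, $Q$ has
length $b$, and $\alpha(P)\ge\beta(Q)$. The aim is to cover $(n,n)$, where $n$ is a
power of two. A \emph{block} is a pair $(s,k)$ in which $k\le2n$ is a power of two and
$s\in\{0,k,2k,\dots,2n-k\}$. A \emph{batch} is a set of trials that are run at the
same time.

\begin{algorithm}[ht]
\caption{Ordinal Conditional Gradient Sliding (OCGS)}\label{alg:ocgs}
\begin{algorithmic}[1]
\STATE\label{line:init} Starting from $(z^0,\mathbf 0)$, run $2n$ trials, each on the
 outputs of the previous one.
\STATE Set $\lambda(s,k)=-1$ for all blocks with $s\le k$.
\FOR{stage $\sigma=1,\dots,2n$, with the tasks below running in parallel,}
 \STATE Call $\mathrm{Fill}(a,b)$ in turn for each uncovered point $(a,b)$ with
  $a+b=\sigma$.
 \STATE For each block with $0\le s-2k<\sigma\le s-k$, advance
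  $\mathrm{Narrow}(s,k)$ by up to $26$ trials.
\ENDFOR
\RETURN the average $\bar\x$ of the points of the trials in $Q$, where $(P,Q)$ covers
 $(n,n)$.
\medskip
\STATE \textbf{Procedure} $\mathrm{Fill}(a,b)$
\STATE Take $(P_1,Q_1)$ covering $(a,b-1)$ and $(P_2,Q_2)$ covering $(a-1,b)$.
\STATE Run a trial on $(P_2,Q_1)$.
\medskip
\STATE \textbf{Procedure} $\mathrm{Narrow}(s,k)$
\STATE $\lambda\leftarrow\lambda(s',2k)$, where $s'=2k\lfloor s/(2k)\rfloor$.
\FOR{$j=3,2$}
 \STATE $q\leftarrow\lambda+jk$.
 \IF{$q\le s-2k$}
  \STATE Take $(P,Q)$ covering $(s-2k-q,\,q)$.
  \STATE\label{line:walk} Repeat $13k$ times: run a trial on $(P,Q)$; if
   $t\ge\beta(Q)$ set $P\leftarrow P^+$, else set $Q\leftarrow Q^+$.
  \STATE If the length of $P$ grew by at least $6k$, set $\lambda\leftarrow q$.
 \ENDIF
\ENDFOR
\STATE $\lambda(s,k)\leftarrow\lambda$.
\end{algorithmic}
\end{algorithm}

\textbf{Communication Mechanism.}
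The agents use a breadth-first spanning tree. The root learns all levels and runs
Algorithm~\ref{alg:ocgs}. Agent $i$ stores its own components $x_i,w_i^+$ of each
trial. A trial takes four sweeps of the tree. First the root announces the dual
record, the vector $z+J(\w)/\kappa$ and the number $\norm{\w}_\pi$. Then each agent
passes up the $K$ smallest thresholds in its subtree. Then the root announces $\gamma$.
Finally the sums that define $F(\x)$, $\norm{\vv}_\pi$ and $J(\vv)$ are passed up.

\textbf{Source of the Acceleration.}
Take $p=2$ and $\theta=\rho^2=R^2/n$. If a trial has level above $f^*$, its primal step
reduces $\norm{z-x^*}^2$ by more than $\rho^2$. This cannot happen $n$ times in a row.
If its level is at most $f^*$, its point is super-optimal. Along a dual record of $n$
such trials the accumulated disagreement is only $\bigO(\rho\sqrt n)=\bigO(R)$, so the
average point has disagreement $\bigO(R/n)$. The first estimate is the one behind the
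normalized subgradient method, and the second is the approachability argument of
\citet{blackwell}. If $f^*$ were known, we would keep the useful half of each trial and
finish within $2n$ trials. Without $f^*$ we cannot tell which half is useful. A pair
covering $(n,n)$ removes the need to tell: some level in $P$ is at most $f^*$, hence
every level in $Q$ is.

\textbf{Relation to Saddlepoint Search.}
Covering $(n,n)$ resembles finding a pseudo-saddlepoint of a matrix, that is, an entry
$t$ such that every row has an entry $\ge t$ and every column has an entry $\le t$
\citep{bienstock,dallant}. Fill adapts the three-case step of \citet{bienstock}, and
Line~\ref{line:walk} adapts the staircase test of \citet{dallant}. Their algorithms
need all rows and columns in advance. Here the next row depends on which trial was
accepted for the current one, and likewise for columns. Calling Fill everywhere would
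take order $n^2$ trials. Narrow works ahead at every scale and leaves at most five
points to fill per stage.

\textbf{Modularity.}
The set $X$ appears only in Line~\ref{line:cg}. This is an approximate projection with
a Wolfe gap test, as in \citet{lz} and DCGS, and any solver for it can be used. Keeping
the constraint in a separate copy of the variable follows \citet{moles}.

\section{Theoretical Results}
\subsection{General Feasible Set}
We state the convergence guarantee first and then its costs. All proofs are in the
supplemental material.

\begin{theorem}[Convergence for Arbitrary Convex Objectives]\label{thm:main}
Let $p\in[2,\infty)$ and let $n$ be a power of two. Set $\kappa=p-1$, $\rho=R/\sqrt n$
and $\theta=\kappa\rho^2$. Then Algorithm~\ref{alg:ocgs} runs at most $54n$ batches of
at most $\log_2(2n)$ trials each, and its output satisfies
\[
 \bar x_0\in X,\qquad F(\bar\x)\le f^*,\qquad
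 \dis_p(\bar\x)\le\frac{4\sqrt{p-1}\,R}{n}.
\]
\end{theorem}

\begin{corollary}[Complexity for Arbitrary Convex Objectives]\label{cor:general}
Let $0<\delta\le R$. Put $N=R/\delta$ if $p=2$, and $N=\sqrt{\log_2m}\,R/\delta$ if
$p=\infty$. A $(\delta,p)$-solution can be computed in
\begin{equation}\label{eq:rounds}
 \bigO\big((\Delta+\log 2N)\,N\big)
\end{equation}
rounds, with messages of $\bigO(d+mN)$ numbers. With messages longer by a factor
$\bigO(\log2N)$, the number of rounds is $\bigO(\Delta N)$. In both cases the total
number of LO calls in the network is
\begin{equation}\label{eq:lo}
 \bigO\Big(\Big(N+\frac{D^2}{\delta^2}\Big)\log2N\Big).
\end{equation}
All hidden constants are absolute.
\end{corollary}

\textbf{Detailed Comparison.}
For $p=2$ and a fixed network, \eqref{eq:rounds} and \eqref{eq:lo} have the same shape
as the bounds $1/\epsilon$ and $1/\epsilon^2$ of DCGS, up to logarithms. They also
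guarantee agreement, and the smoothness constant in the LO bound of DCGS is gone.
\citet[Theorem 1]{llz}, with exact local solutions, bound the cost as in
\eqref{eq:dcgs} and the Laplacian residual by
$\bigO(\norm{L}(\norm{\x^0-\x^*}+\norm{\mathbf y^*})/N)$ after $N$ iterations, where
$\mathbf y^*$ is an optimal multiplier. A $(\delta,2)$-solution has no excess cost, and
its Laplacian residual is at most $\norm{L}\sqrt m\,\delta$. Compared with the
normalized subgradient method, the number of sweeps falls from $R^2/\delta^2$ to
$R/\delta$.

There are three prices. OCGS uses a spanning tree, it stores $\bigO(N\log2N)$ vectors
per agent, and its messages exceed the size of a vector when $d\ll mN$. Note also that
the copies $x_1,\dots,x_m$ lie near $X$ and not necessarily in it. To have them in $X$,
as in DCGS, add the indicator of $X$ to each $f_i$. The communication bounds are
unchanged, but \eqref{eq:lo} then omits the cost of the constrained local problems.

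If an agent can only evaluate its function and subgradients, an error in the cost is
unavoidable in general. Reducing it takes only local work.

\begin{corollary}[First-Order Local Access]\label{cor:inexact}
Suppose that each $f_i$ is finite, and that agent $i$ can evaluate its values and
subgradients and bound its Lipschitz constant on any given ball. For every
$\epsilon>0$, Corollary~\ref{cor:general} holds with $F(\x)\le f^*+m\epsilon$ in place
of $F(\x)\le f^*$, using finitely many such evaluations. The bounds on communication
and LO calls do not depend on $\epsilon$.
\end{corollary}

\subsection{Polyhedral Feasible Sets}
On a polytope we run the away-step Frank-Wolfe method of \citet{lj} in
Line~\ref{line:cg}.

\begin{corollary}[Arbitrary Convex Objectives: polyhedral set]\label{cor:poly}
Suppose that $X$ is a polytope of pyramidal width $W$ and that the LO returns vertices.
Then Corollary~\ref{cor:general} holds with \eqref{eq:lo} replaced by
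\[
 \bigO\Big(\frac{D^2}{W^2}\,N\log(2N)\log\frac{2D}{\delta}\Big).
\]
\end{corollary}

\textbf{Improvements.}
The polyhedral bounds of \citet{lqx} multiply $D^2/W^2$ by the smoothness or the
condition number of the objective. Our LO subproblem is always a Euclidean projection,
so only the geometry of $X$ remains.

\subsection{Lower Bounds}
The rates above are optimal in the usual models. The hard instances are those of
\citet{as} and \citet{jaggi}; we only check that they apply to \eqref{eq:solution}.

In a \emph{span method}, agent $i$ holds a subspace $V_i$, initially spanned by $z^0$.
Between rounds it may, any number of times, choose $c\in V_i$ and add $\nabla f_i(c)$,
a point of its proximal path with center $c$, or the LO answer to $c\ne0$. In a round
it adds the subspaces of its neighbors. Scalars are exchanged for free, and the output
$x_i$ must lie in $V_i$. OCGS is a span method.

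\begin{prop}\label{prop:lower}
Let $p\in[2,\infty]$. In each part there is an instance with convex quadratic
objectives and $f^*=0$ for which the statement holds.
\begin{enumerate}
\item[(i)] Suppose that two sets of at least $\nu m$ agents are at distance
$\Delta'\ge1$ in the graph. A span method needs at least
$\Delta'(\nu^{1/p}R/(2\delta)-2)$ rounds to find a $(\delta,p)$-solution.
\item[(ii)] If the point $x_0$ of a $(\delta,p)$-solution is a convex combination of
$z^0$ and LO answers, then at least $D^2/(4\delta^2)-1$ LO calls were made.
\end{enumerate}
\end{prop}

Thus, for $R/\delta$ above an absolute constant, the bound $\bigO(\Delta R/\delta)$ for
$p=2$ is tight on paths and cycles. The bound $\bigO(\Delta N)$ for $p=\infty$ is tight
on every graph up to $\sqrt{\log m}$. The LO bound \eqref{eq:lo} is tight up to
logarithms.

\section{Examples}
We report no numerical experiments. We describe the local work, with $p=2$, for the two
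problems tested by \citet{lqx}.

\textbf{Lasso.}
Here $f_i(x)=\norm{A_ix-y_i}^2$ and $X$ is an $\ell_1$ ball. The proximal path is the
ridge regression path
$x_i(\gamma)=(I+2\gamma A_i^\top A_i)^{-1}(c_i+2\gamma A_i^\top y_i)$. After one
singular value decomposition of $A_i$, each finite threshold is the root of a monotone
scalar equation. The number of rounds does not depend on the scale or conditioning of
the data, or on how the data differ between agents.

\textbf{Matrix completion.}
Here $f_i$ is the squared error on the entries seen by agent $i$, and $X$ is a nuclear
norm ball. The path moves these entries of $c_i$ a fraction $2\gamma/(1+2\gamma)$ of
the way to their observed values. The thresholds have a closed form, and the only
spectral computations are the LO calls.

\section{Conclusions}
The communication needed for optimal total cost and approximate agreement can be made
independent of the objective. The rate is the optimal $1/\delta$, and the LO complexity
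is independent of the objective too. We have not determined whether the $\log n$ trials
per batch or the factor $\sqrt{\log m}$ for $p=\infty$ are necessary. We also leave open
whether the same guarantee can be obtained by gossip, without a spanning tree.

\newpage
\appendix
\begin{center}\textbf{\LARGE Supplemental Material}\end{center}

\textbf{Outline.} Appendix~\ref{app:main} analyzes one trial, then the schedule, and
combines the two into Theorem~\ref{thm:main}. Appendices~\ref{app:general}
and~\ref{app:poly} count rounds and LO calls. Appendix~\ref{app:lower} proves the lower
bounds.

\section{Proof of Main Theorem}\label{app:main}
\subsection{Analysis of one trial}
We begin with two standard facts. Let $\Psi(\w)=\frac12\norm{\w}_\pi^2$. This function
is convex and continuously differentiable. For $\w\ne\mathbf 0$ its $i$-th partial
gradient is $\pi_i(\norm{w_i}/\norm{\w}_\pi)^{p-2}w_i$, so $J(\w)$ is the sum of the
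partial gradients.

\begin{lemma}\label{lem:smooth}
For all $\w$ and all $\zeta\in\R^d$,
$\ \Psi(\w+\one\zeta)\le\Psi(\w)+\frac\kappa2\norm{\zeta+J(\w)/\kappa}^2$.
\end{lemma}
\begin{proof}
Write $\Psi=\frac12\Phi^{2/p}$ with $\Phi(\w)=\sum_i\pi_i\norm{w_i}^p$. The power $2/p$
is concave. Hence, away from the origin, the second derivative of $\Psi$ in the
direction $\one\zeta$ is at most
\[
 \frac1p\,\Phi^{2/p-1}\cdot p(p-1)\norm{\zeta}^2\sum_i\pi_i\norm{w_i}^{p-2}
 \le\kappa\norm{\zeta}^2,
\]
where we used Jensen's inequality and $\sum_i\pi_i=1$. Integrating gives
$\Psi(\w+\one\zeta)\le\Psi(\w)+\inner{J(\w)}{\zeta}+\frac\kappa2\norm{\zeta}^2$. Now
complete the square.
\end{proof}

\begin{lemma}\label{lem:path}
The path $x_i(\cdot)$ is continuous on $[0,\infty)$, and
$r(\gamma)=\norm{x_i(\gamma)-c_i}$ is non-decreasing. If $r$ is bounded, then
$x_i(\infty)$ exists and is the limit of the path.
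\end{lemma}
\begin{proof}
The minimizer in \eqref{eq:path} exists and is unique, since $f_i$ has an affine
minorant and $\norm{\cdot}^p$ is strictly convex and superlinear. For $u\in\dom f_i$,
\begin{equation}\label{eq:opt}
 f_i(x_i(\gamma))+\frac{r(\gamma)^p}{p\gamma}\le f_i(u)+\frac{\norm{u-c_i}^p}{p\gamma}.
\end{equation}
For $0<\gamma<\gamma'$, apply this at each parameter with $u$ the other minimizer, and
add. We get $(1/\gamma-1/\gamma')(r(\gamma)^p-r(\gamma')^p)\le0$. Also
$r(0)\le r(\gamma)$ by definition. So $r$ is non-decreasing and the path is bounded on
bounded intervals.

It remains to identify cluster points. Let $\gamma_j\in(0,\infty)$ tend to
$\bar\gamma\in[0,\infty]$, with $x_i(\gamma_j)\to\hat x$. If $0<\bar\gamma<\infty$, lower
semicontinuity in \eqref{eq:opt} gives $\hat x=x_i(\bar\gamma)$. If $\bar\gamma=0$,
multiply \eqref{eq:opt} by $\gamma_j$ and use that $f_i$ is bounded below on bounded
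sets. This gives $\norm{\hat x-c_i}\le\norm{u-c_i}$ for all $u\in\dom f_i$, so
$\hat x=x_i(0)$. If $\bar\gamma=\infty$, then \eqref{eq:opt} shows that $\hat x$
minimizes $f_i$. It also shows $r(\gamma_j)\le\norm{u-c_i}$ for every minimizer $u$, so
$\hat x=x_i(\infty)$.
\end{proof}

The next lemma shows that one selection among the thresholds finds the right step
size, whatever the scale of the objectives.

\begin{lemma}\label{lem:select}
A trial is well defined. If $\gamma<\infty$, then
$\norm{\vv}_\pi^2\ge\norm{\w}_\pi^2+3\theta$. If $\gamma>0$, then
$\norm{\vv}_\pi^2\le\norm{\w}_\pi^2+4\theta$.
\end{lemma}
\begin{proof}
Let $s_i(\gamma')=\pi_i\norm{x_i(\gamma')-c_i}^p$. By Lemma~\ref{lem:path}, for finite
$\gamma'$ the number of thresholds of index $i$ that are at most $\gamma'$ equals
$k_i(\gamma')=\min\{K,\lfloor s_i(\gamma')/h\rfloor\}$.

If $\gamma<\infty$, then $\sum_ik_i(\gamma)\ge K$. Hence
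$\norm{\vv}_\pi^p=\sum_is_i(\gamma)\ge Kh\ge B_-$.

If $\gamma>0$, take any $\gamma'\in[0,\gamma)$. Then $\sum_ik_i(\gamma')\le K-1$. In
particular $k_i(\gamma')<K$, so $s_i(\gamma')<(k_i(\gamma')+1)h$ for each $i$. Therefore
\[
 \sum_{i=0}^ms_i(\gamma')<(K-1)h+(m+1)h\le B_+ .
\]
Let $\gamma'\uparrow\gamma$. By Lemma~\ref{lem:path} the points $x_i(\gamma)$ exist,
also when $\gamma=\infty$, and $\norm{\vv}_\pi^p\le B_+$.
\end{proof}

\begin{lemma}\label{lem:trial}
For any inputs $z$ and $\w$, a trial satisfies
$\norm{\w^+}_\pi^2\le\norm{\w}_\pi^2+4\theta$ and $x_0\in X$. Moreover:
\begin{enumerate}
\item[(a)] if $t\le f^*$, then $F(\x)\le f^*$ and
 $w_i^+-w_0^+=(w_i-w_0)+(x_i-x_0)$ for all $i$;
\item[(b)] if $t>f^*$, then $\norm{z^+-x^*}^2<\norm{z-x^*}^2-\rho^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lem:select} and Line~\ref{line:cg} of
Algorithm~\ref{alg:trial}.

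(a) Here $\gamma>0$, so $w_i^+=w_i+x_i-z-J(\w)/\kappa$. This gives the identity. If
$\gamma<\infty$, then $F(\x)=t\le f^*$. If $\gamma=\infty$, then $x_i$ minimizes $f_i$
for each $i\ge1$, and again $F(\x)\le f^*$.

(b) Here $\gamma<\infty$, so $\Psi(\vv)\ge\Psi(\w)+3\theta/2$ by Lemma~\ref{lem:select}.
Put $\omega_i=\pi_i(\norm{v_i}/\norm{\vv}_\pi)^{p-2}$, so that the partial gradients of
$\Psi$ at $\vv$ are $\omega_iv_i$. We first show that
\begin{equation}\label{eq:outside}
 \sum_{i=0}^m\omega_i\inner{v_i}{x^*-x_i}\ge-\frac\theta2 .
\end{equation}
If $\gamma>0$, optimality in \eqref{eq:path} gives
$-\norm{v_i}^{p-2}v_i/\gamma\in\partial f_i(x_i)$ for $i\ge1$. Hence
\[
 \sum_{i=1}^m\norm{v_i}^{p-2}\inner{v_i}{x^*-x_i}
 \ge\gamma\sum_{i=1}^m\big(f_i(x_i)-f_i(x^*)\big)>0 .
\]
If $\gamma=0$, then $x_i$ is the projection of $c_i$ onto a closed convex set that
contains $x^*$, so $\inner{v_i}{x^*-x_i}\ge0$ for $i\ge1$. Since $\pi_1=\dots=\pi_m$,
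the terms of \eqref{eq:outside} with $i\ge1$ have a non-negative sum in both cases. For
$i=0$, Line~\ref{line:cg} gives $\inner{v_0}{x^*-x_0}\ge-\theta/2$. Also
$\omega_0\le\pi_0^{2/p}\le1$, because $\pi_0\norm{v_0}^p\le\norm{\vv}_\pi^p$. This proves
\eqref{eq:outside}.

Next let $\norm{u-z}\le\rho$. We have $\one u-\cc=\w+\one(u-z-J(\w)/\kappa)$, so
Lemma~\ref{lem:smooth} gives $\Psi(\one u-\cc)\le\Psi(\w)+\theta/2$. By convexity of
$\Psi$,
\begin{equation}\label{eq:inside}
 \sum_{i=0}^m\omega_i\inner{v_i}{u-x_i}\le\Psi(\one u-\cc)-\Psi(\vv)\le-\theta .
\end{equation}
Subtracting \eqref{eq:inside} from \eqref{eq:outside} yields
$\inner{J(\vv)}{x^*-u}\ge\theta/2$. In particular $J(\vv)\ne0$. Taking $u=z^+$ gives
$\inner{z^+-z}{x^*-z^+}>0$, and so
\[
 \norm{z-x^*}^2=\rho^2+2\inner{z^+-z}{x^*-z^+}+\norm{z^+-x^*}^2
 >\rho^2+\norm{z^+-x^*}^2 .\qedhere
\]
\end{proof}

\subsection{Analysis of the schedule}
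This part uses only that the levels lie in a totally ordered set. Let
$T_s=\{(a,b)\in\mathbb Z_{\ge0}^2:a+b\le s\}$.

\begin{lemma}\label{lem:moves}
A covered point stays covered. Moreover:
\begin{enumerate}
\item[(a)] If $(a,b)$ is covered, so is every $(a',b')$ with $0\le a'\le a$ and
 $0\le b'\le b$.
\item[(b)] Each step of Line~\ref{line:walk} of Algorithm~\ref{alg:ocgs} preserves
 $\alpha(P)\ge\beta(Q)$.
\item[(c)] If $(a,b-1)$ and $(a-1,b)$ are covered, then $(a,b)$ is covered after
 $\mathrm{Fill}(a,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Records are never discarded, which gives the first claim.

(a) Passing to prefixes can only increase $\alpha$ and decrease $\beta$.

(b) If $t\ge\beta(Q)$, then $\alpha(P^+)=\min\{\alpha(P),t\}\ge\beta(Q)$. Otherwise
$\beta(Q^+)=\beta(Q)$.

(c) Let $t$ be the level of the trial on $(P_2,Q_1)$. The records $P_1,P_2^+$ have
length $a$, and $Q_1^+,Q_2$ have length $b$. If $t\le\alpha(P_1)$, then $(P_1,Q_1^+)$
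covers $(a,b)$. If $t\ge\beta(Q_2)$, then $(P_2^+,Q_2)$ does. In the remaining case
\[
 \beta(Q_1)\le\alpha(P_1)<t<\beta(Q_2)\le\alpha(P_2).
\]
Then $\alpha(P_2^+)=t=\beta(Q_1^+)$, so $(P_2^+,Q_1^+)$ covers $(a,b)$.
\end{proof}

Call a block $(s,k)$ \emph{ready} if $\lambda(s,k)$ has been set and every uncovered
point $(a,b)\in T_{s+k}$ satisfies
\[
 \lambda(s,k)<b\le\lambda(s,k)+5k .
\]
A ready block stays ready. Blocks with $s\le k$ are ready from the start, because
$0\le b\le2k$ on $T_{s+k}$. Every other block has $s\ge2k$, and its \emph{parent}
$(s',2k)$, with $s'=2k\lfloor s/(2k)\rfloor$, is again a block.

\begin{lemma}\label{lem:narrow}
Let $s\ge2k$. Suppose that when $\mathrm{Narrow}(s,k)$ starts, all of $T_{s-2k}$ is
covered and the parent of $(s,k)$ is ready. Then the procedure uses at most $26k$
trials and leaves $(s,k)$ ready.
\end{lemma}
\begin{proof}
Let $U$ be the set of second coordinates of the uncovered points of $T_{s+k}$. This set
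can only shrink over time. All values of $\lambda$ are at least $-1$, so $q\ge0$. We
claim the following for one pass of the loop. If $U\subset(q-3k,q+7k]$ before the pass,
then afterwards
\begin{equation}\label{eq:claim}
 U\subset(q,\infty)\ \text{ if $\lambda$ was set to $q$},\qquad
 U\subset(-\infty,q+3k)\ \text{ otherwise}.
\end{equation}

If $q>s-2k$, every point of $T_{s+k}$ has $b\le s+k<q+3k$, as claimed. Otherwise
$(s-2k-q,q)$ lies in $T_{s-2k}$ and is covered, so Line~\ref{line:walk} can be executed.
We use Lemma~\ref{lem:moves}(a,b) in two cases.
\begin{itemize}
\item If $P$ grows by at least $6k$, then $(s+4k-q,\,q)$ becomes covered. A point of
$T_{s+k}$ with $q-3k<b\le q$ has $a<s+4k-q$, so it is covered.
\item Otherwise $Q$ grows by at least $7k$, and $(s-2k-q,\,q+7k)$ becomes covered. A
point of $T_{s+k}$ with $q+3k\le b\le q+7k$ has $a\le s-2k-q$, so it is covered.
\end{itemize}
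This proves \eqref{eq:claim}.

Initially $U\subset(\lambda,\lambda+10k]$, since $s+k\le s'+2k$ and the parent is ready.
In the first pass $q=\lambda+3k$, so the claim applies. It gives
$U\subset(\lambda,\lambda+7k]$ for the updated $\lambda$. In the second pass
$q=\lambda+2k$, so the claim applies again. It gives $U\subset(\lambda,\lambda+5k]$ for
the final $\lambda$.
\end{proof}

\begin{lemma}\label{lem:schedule}
Algorithm~\ref{alg:ocgs} covers $(n,n)$ in at most $54n$ batches of at most
$\log_2(2n)$ trials.
\end{lemma}
\begin{proof}
Line~\ref{line:init} produces a primal and a dual record of length $2n$. Pairing their
prefixes with an empty record covers $(a,0)$ and $(0,b)$ for all $a,b\le2n$. We show by
induction that at the end of stage $\sigma$,
\begin{center}
$T_\sigma$ is covered, and every block $(s,k)$ with $s-k\le\sigma$ is ready.
\end{center}
This holds for $\sigma=0$. Let $\sigma\ge1$ and assume it for all earlier stages.

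At the start of stage $\sigma$ the block $(\sigma-1,1)$ is ready. So at most five points
with $a+b=\sigma$ are uncovered. None lies on an axis, and their two lower neighbors lie
in $T_{\sigma-1}$. By Lemma~\ref{lem:moves}(c), at most five calls to Fill cover
$T_\sigma$.

Now consider a block with $s-k=\sigma$, so that $s\ge2k$. Its call to Narrow started
right after stage $s-2k<\sigma$. At that time $T_{s-2k}$ was covered, and the parent was
ready because $s'-2k\le s-2k$. The call has been allowed $26$ trials in each of $k$
stages. By Lemma~\ref{lem:narrow} it has finished, and the block is ready. This completes
the induction, and $(n,n)\in T_{2n}$.

Each stage takes at most $26$ batches, so there are at most $2n+26\cdot2n=54n$ in all.
For each $k$, at most one call to Narrow is active at a time. Such a call requires
$3k\le s+k\le2n$, hence $k\le n/2$, which leaves $\log_2n$ values of $k$. Fill adds at
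most one trial to a batch.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The number of trials is given by Lemma~\ref{lem:schedule}. Let $(P,Q)$ cover $(n,n)$.
Suppose that $\alpha(P)>f^*$. Then Lemma~\ref{lem:trial}(b) applies to all $n$ trials of
$P$, and the last output satisfies $\norm{z^+-x^*}^2<R^2-n\rho^2=0$. This is impossible.
Hence $\beta(Q)\le\alpha(P)\le f^*$, and Lemma~\ref{lem:trial}(a) applies to every trial
of $Q$. By convexity, $\bar x_0\in X$ and $F(\bar\x)\le f^*$.

Let $\w$ be the last output of $Q$. Summing Lemma~\ref{lem:trial} along $Q$ gives
\[
 \bar x_i-\bar x_0=\frac{w_i-w_0}{n},\qquad \norm{\w}_\pi^2\le4n\theta=4\kappa R^2 .
\]
Put $A=(\frac1m\sum_{i\ge1}\norm{w_i}^p)^{1/p}$. The triangle inequality and the power
mean inequality give
\[
 n\dis_p(\bar\x)\le A+\norm{w_0}\le2\Big(\frac{A^p+\norm{w_0}^p}{2}\Big)^{1/p}
 =2\norm{\w}_\pi\le4\sqrt\kappa\,R .
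\]
This proves the theorem.\qed

\section{Complexity of OCGS: General Constraints}\label{app:general}
\subsection{Proof of Corollary \ref{cor:general}}
For a $(\delta,2)$-solution, run OCGS with $p=2$. For a $(\delta,\infty)$-solution, run
it with $p=\max\{2,\log_2m\}$, for which $\dis_\infty\le m^{1/p}\dis_p\le2\dis_p$. In
both cases let $n$ be the least power of two with $n\ge8\sqrt\kappa R/\delta$. Then
$n\le16\sqrt\kappa R/\delta\le16N$, and Theorem~\ref{thm:main} gives the required
solution.

\emph{Message size.} Each batch increases the greatest length of a record by at most
one. So every input satisfies $\norm{\w}_\pi^2\le4\theta\cdot54n$, by
Lemma~\ref{lem:trial}. Since $p/2\ge1$, we have
$B_+/B_-\ge1+\theta/(\norm{\w}_\pi^2+3\theta)$. Therefore
\[
 K\le1+(m+1)\frac{B_-}{B_+-B_-}\le1+(m+1)(216n+3)=\bigO(mn).
\]
Each of the four sweeps of a trial thus sends $\bigO(d+mn)$ numbers over each tree edge.
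The root already knows $J(\w)$ and $\norm{\w}_\pi$ from the trial that produced $\w$.

\emph{Rounds.} The tree has depth at most $\Delta$, so a trial takes at most $4\Delta$
rounds on a fixed timetable. Start the trials of a batch in consecutive rounds. The
batch then takes at most $4\Delta+\log_2(2n)$ rounds, and an edge carries at most four
of the above messages per round. This gives \eqref{eq:rounds}. If the trials start
together and their messages are concatenated, a batch takes at most $4\Delta$ rounds.
Building the tree and announcing $\bar x_0$ and the final record take $\bigO(\Delta)$
more rounds.

\emph{LO calls.} For a convex $1$-smooth function on a set of diameter $D$, one of the
first $T\ge2$ Frank-Wolfe iterates has Wolfe gap at most $27D^2/(4(T+2))$
\citep[Theorem 2]{jaggi}. So a trial makes $\bigO(1+D^2/\theta)$ LO calls. There are
$\bigO(n\log2n)$ trials, and
$nD^2/\theta=n^2D^2/(\kappa R^2)\le256D^2/\delta^2$. This gives \eqref{eq:lo}.\qed

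\subsection{Proof of Corollary \ref{cor:inexact}}
In each trial, agent $i$ replaces $f_i$ by an explicit polyhedral minorant. Let
$\mathcal B(r)$ be the ball of radius $r$ around $c_i$. Put $\bar r=(B_+/\pi_i)^{1/p}$,
and let $M>0$ bound the subgradients of $f_i$ on $\mathcal B(\bar r)$.

For each multiple $r'\in[0,\bar r]$ of $\epsilon/(2M)$, the agent runs
$T=\lceil(2M\bar r/\epsilon)^2\rceil$ steps of the projected subgradient method on
$\mathcal B(r')$, from $c_i$ and with step size $r'/(M\sqrt T)$. The iterates $u_j$ and
subgradients $g_j$ satisfy the standard bound
\[
 \frac1T\sum_{j=1}^T\inner{g_j}{u_j-u}\le\frac{Mr'}{\sqrt T}\le\frac\epsilon2
 \qquad\text{for all }u\in\mathcal B(r').
\]
Let $\ell_i\le f_i$ be the maximum of the linearizations from all these runs. It is
convex and $M$-Lipschitz. By the displayed bound, the average $\bar u(r')$ of a run
satisfies $f_i(\bar u(r'))\le\min_{\mathcal B(r')}\ell_i+\epsilon/2$. For any
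$r\le\bar r$, rounding $r$ down to the grid therefore gives a known point
$\hat u_i(r)\in\mathcal B(r)$ with
\begin{equation}\label{eq:model}
 f_i(\hat u_i(r))\le\min_{\mathcal B(r)}\ell_i+\epsilon .
\end{equation}
This takes $\bigO((1+M\bar r/\epsilon)^3)$ evaluations.

Run the trial with $\ell_i$ in place of $f_i$, and keep its $t$ and $z^+$. If
$\gamma>0$, then $\norm{v_i}\le\bar r$ by Lemma~\ref{lem:select}. In that case, for
$i\ge1$, return the point $\hat u_i=\hat u_i(\norm{v_i})$ in place of $x_i$, and set
$w_i^+=\hat u_i-c_i$. The last sweep also carries the sums for $\norm{\w^+}_\pi$ and
$J(\w^+)$.

Since $\norm{w_i^+}\le\norm{v_i}$, the norm bound of Lemma~\ref{lem:trial} still holds.
So does the identity in part (a), for the new point. Since $\sum_i\ell_i(x^*)\le f^*$,
the proof of part (b) is unchanged, and $t\le f^*$ still implies
$\sum_i\ell_i(x_i)\le f^*$. By \eqref{eq:model} it then implies
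$\sum_if_i(\hat u_i)\le f^*+m\epsilon$. The proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:general} now apply with this bound on the cost.\qed

\section{Complexity of OCGS: Polyhedral Constraints}\label{app:poly}
\subsection{Proof of Corollary \ref{cor:poly}}
Let $\phi=\frac12\norm{\cdot-c_0}^2$, which is $1$-smooth and $1$-strongly convex. Start
the away-step method at the vertex $u$ returned by the LO for $\nabla\phi(z^0)$. Then
\[
 \phi(u)=\phi(z^0)+\inner{\nabla\phi(z^0)}{u-z^0}+\tfrac12\norm{u-z^0}^2
 \le\min_X\phi+\tfrac12D^2 .
\]
Let $e_T$ be the optimality gap after $T$ iterations. By
\citet[Theorems 1 and 2]{lj}, $e_T\le e_0\exp(-W^2T/(8D^2))$, and the Wolfe gap is at
most $D\sqrt{2e_T}$ whenever $e_T\le D^2/2$. The Wolfe gap thus falls to $\theta/2$
after $\bigO((D/W)^2\log(2+D^2/\theta))$ LO calls. Finally,
$D^2/\theta\le256D^2/\delta^2$ and there are $\bigO(N\log2N)$ trials.\qed

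\section{Lower Bounds}\label{app:lower}
\subsection{Proof of Proposition \ref{prop:lower}}
(i) Let $A$ and $B$ be the two sets of agents, and let
$d=\lceil\nu^{1/p}R/(2\delta)\rceil-1$. We may assume $d\ge2$, as the claim is trivial
otherwise. Let $X\subset\R^d$ be the ball of radius $R$ around $z^0=0$, and put
$\tau=R/\sqrt d$. Write $u^{(1)},\dots,u^{(d)}$ for the coordinates of $u$, and set
$u^{(0)}=\tau$. Call $(u^{(j)}-u^{(j-1)})^2$ the $j$-th term, for $1\le j\le d$. Each
agent in $A$ holds the sum of the odd terms, each agent in $B$ holds the sum of the even
terms, and the others hold zero. Then $x^*=(\tau,\dots,\tau)$ and $f^*=0$.

Let $E_j$ be the span of the first $j$ coordinate vectors. The terms of one agent
involve disjoint coordinates, and LO answers are multiples of the query. So local
operations keep an agent's subspace inside $E_{j-1}$ unless it holds the $j$-th term. In
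that case they keep it inside $E_j$. The holders of consecutive terms are at distance at
least $\Delta'$. Hence at least $\Delta'$ rounds pass between the first time any subspace
leaves $E_{j-1}$ and the first time any subspace leaves $E_j$. After fewer than
$(d-1)\Delta'$ rounds, every output $x_i$ with $i\ge1$ has last coordinate zero.

Suppose that these outputs belong to a $(\delta,p)$-solution. Since $F(\x)\le0$, each
term vanishes at the output of each of its holders. There are $i\in A$ and $i'\in B$
whose outputs are within $\nu^{-1/p}\delta$ of $x_0$. Put $e=x_i-x_{i'}$. Let $y_j$ be
the $j$-th coordinate of the output of whichever of $i,i'$ holds the $j$-th term. Then
$y_1=\tau$, $y_d=0$ and $|y_{j+1}-y_j|=|e^{(j)}|$. Therefore
\[
 2\nu^{-1/p}\delta\ge\norm{e}\ge\frac{\norm{e}_1}{\sqrt d}\ge\frac{\tau}{\sqrt d}
 =\frac Rd ,
\]
which contradicts the choice of $d$. So at least
$(d-1)\Delta'\ge\Delta'(\nu^{1/p}R/(2\delta)-2)$ rounds are needed.

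(ii) By scaling we may take $D=\sqrt2$. Let $X$ be the standard simplex in dimension
$d\ge\max\{2,\delta^{-2}\}$, with barycenter $o$. Let $z^0$ be a vertex, let the LO
return vertices, and put $f_i=\norm{\cdot-o}^2$. The condition $F(\x)\le0$ forces
$x_i=o$ for $i\ge1$, so $\norm{x_0-o}\le\delta$. After $T$ LO calls, $x_0$ has at most
$T+1$ non-zero coordinates. Hence
\[
 \delta^2\ge\norm{x_0}^2-\frac1d\ge\frac1{T+1}-\delta^2 ,
\]
and $T\ge1/(2\delta^2)-1=D^2/(4\delta^2)-1$.\qed

\end{document}
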